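\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CF}{C_{\mathcal{F}}}
\newcommand{\x}{\bm{x}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\rh}{\bm{\rho}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\sa}{\sigma_{\mathsf{attn}}}

\title{Universal In-Context Learning by Transformers:\\ A Short Proof via Duality and Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Jiao, Huang, Wei and Chen (2025) showed that one transformer can learn every function in a Barron-type class from noisy in-context examples. Their argument covers the class by a net, analyzes a Lasso estimator, and tracks the errors of an inexact proximal gradient method across the layers. We give a short proof that needs none of these. Duality supplies features that fit the whole class with coefficients of small Euclidean norm. Plain gradient descent, stopped early, then suffices, and each of its steps is one attention layer. The proof also gives a stronger bound. With $N$ examples, $n$ features and $L$ layers, the risk is of order $\sqrt{(\log N)/N}+1/n+1/L$, with no covering number.
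\end{abstract}

\section{Introduction}

\subsection{In-context learning}

A model learns in context \citep{brown2020} if it can read noisy values of an unknown function $f$ at $\x_1,\dots,\x_N$ and predict $f(\x_{N+1})$ while its weights stay fixed. The basic approximation question is how large a transformer must be to do this for every $f$ in a given class $\F$.

\subsection{A simpler route to universality?}

\paragraph{Prior work: universal features and the Lasso.}
\citet{li2025} answered this question for classes whose Fourier transforms share an envelope with a finite first moment. They represent each target over common features, with coefficients of small $\ell_1$ norm, and build a transformer that solves the resulting Lasso problem. Much of their proof is spent on that solver. The network executes each proximal step inexactly, so the errors and the norms of the iterates have to be bounded together by induction.

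\paragraph{Why least squares is enough.}
A common envelope bounds each coefficient separately. After normalization, both the feature vector and the coefficient vector have bounded \emph{Euclidean} norm, so no sparsity penalty is needed. Gradient descent for least squares is a linear recursion. Its output is a polynomial in the attention matrix, and continuity of this polynomial is all the error analysis we need.

\subsection{An overview of our main contributions}

We prove the main theorem of \citet{li2025} in full, with the same architecture, input encoding and assumptions. Three changes shorten the proof.
\begin{itemize}
\item One duality inequality treats all of $\F$ at once. It replaces the cover of the class and the representation of cosines as mixtures of sigmoids.
\item One telescoping sum gives both the fit and the norm of the gradient iterate. It replaces the separate analyses of the Lasso and of its solver.
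\item Once the features are in place, the network updates one scalar per token. It stores no coefficient vector and does no thresholding, and there is no induction on errors.
\end{itemize}
The only outside results used are three textbook facts, stated in Appendix~\ref{app}.

\subsection{Related work}

\paragraph{In-context learning.}
The closest work is \citet{li2025}, and we know of no other proof of their theorem. From it we keep the plan of computing features and then optimizing, the sampling of frequencies from the envelope, and the linearization of logistic attention near zero. Attention as a gradient step appears in \citet{oswald2023} and \citet{bai2023}. The form that updates predictions directly is the functional gradient descent of \citet{cheng2024}. \citet{guo2024} place in-context regression on top of layers that compute a representation. Recent constructions for other problems include local polynomial regression \citep{ching2026} and Gaussian kernel regression \citep{yan2026}.

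\paragraph{Random features and early stopping.}
The Fourier representation is due to \citet{barron1993}. \citet{rahimi2008} and \citet{klusowski2018} use Rademacher averages to approximate one target in the supremum norm. Our Lemma~\ref{lem:features} adapts the sampling method for approximating zonoids through their support functions \citep{bourgain1989,talagrand1990}; see \citet{siegel2023} for the link with neural networks. Duality combined with Rademacher averages was applied to random features by \citet{chen2023}. Early stopping is a classical regularizer \citep{yao2007}, also with random features \citep{carratino2018}. The telescoping inequality below is standard \citep{beck2009}, and \citet{paik2025} develop its use for risk bounds.

\subsection{Notation}

Let $\B$ be the closed unit ball of $\R^d$, and let $\|h\|_\infty=\sup_{\x\in\B}|h(\x)|$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $(t)_+=\max\{t,0\}$. The symbol $\lesssim$ hides a universal constant. Transposition is denoted by $\top$, whereas a superscript $T$ is a power.

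\section{Problem formulation}

The model in this section is that of \citet{li2025}.

\subsection{Setting: in-context learning}

The inputs $\x_1,\dots,\x_{N+1}$ are i.i.d.\ from an unknown distribution on $\B$. For an unknown $f\in\F$, the labels are $y_i=f(\x_i)+z_i$, $i\le N$. The $z_i$ are i.i.d., independent of the inputs, and satisfy $\E e^{tz_i}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. We write $\E_{\x_{N+1}}$ for the expectation over the query alone.

\subsection{Transformer architecture}

\paragraph{Input matrix.}
Put $w_i=1$ for $i\le N$ and $w_{N+1}=y_{N+1}=0$. The input $\bm H\in\R^{D\times(N+1)}$ has columns, or tokens,
\[
\bm h_i=(\x_i,\,1,\,y_i,\,w_i,\,0,\dots,0).
\]

\paragraph{Layers.}
Each of the $L$ layers applies an attention map with $M$ heads and then a feed-forward map:
\[
\bm h_j\leftarrow \bm h_j+\frac1N\sum_{m=1}^M\sum_{i=1}^{N+1}
\sa\big(\langle \bm Q_m\bm h_i,\bm K_m\bm h_j\rangle\big)\bm V_m\bm h_i,
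\qquad
\bm h_j\leftarrow \bm h_j+\bm U(\bm W\bm h_j)_+ .
\]
Here $\sa(t)=e^t/(1+e^t)$, all tokens are updated in parallel, and each layer has its own $D\times D$ weight matrices. The prediction $\widehat y_{N+1}$ is the last coordinate of the last token after layer $L$.

\subsection{Key quantities}

\paragraph{Barron-style parameter.}
Each $f\in\F$ is real-valued and has a Fourier transform $F_f$. We use Fourier inversion only in the form
\begin{equation}\label{eq:fourier}
f(\x)-f(\bm0)=\int\big(e^{\mathrm i\bm\omega^\top\x}-1\big)F_f(\bm\omega)\,\mathrm d\bm\omega,\qquad \x\in\B .
\end{equation}
With the envelope $F^{\mathsf{sup}}=\sup_{f\in\F}|F_f|$, set
\[
\CF=\sup_{f\in\F}|f(\bm0)|+\int\|\bm\omega\|F^{\mathsf{sup}}(\bm\omega)\,\mathrm d\bm\omega .
\]
Since $|e^{\mathrm it}-1|\le|t|$, every $f\in\F$ has $\|f\|_\infty\le\CF$.

\paragraph{Covering number.}
An $\varepsilon$-cover $\mathcal N_\varepsilon$ is a set of pairs containing, for each $(f,\x)\in\F\times\B$, some $(\widehat f,\widehat\x)$ with $\|\x-\widehat\x\|\le\varepsilon$ and $|f(\x)-f(\bm0)-\widehat f(\widehat\x)+\widehat f(\bm0)|\le\CF\varepsilon$. We need it only to state the earlier result.

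\section{Main results: universality without covering numbers}

\begin{theorem}\label{thm:main}
Suppose $\CF<\infty$. Let $n,L\ge1$, $N\ge2$ and $D\ge d+n+4$ be integers. There is a transformer, depending only on $(\F,\sigma,n,L,N,D)$, such that:
\begin{itemize}
\item[i)] it has $L$ layers, two heads per layer and input dimension $D$;
\item[ii)] for all input and noise distributions as above, with probability at least $1-N^{-10}$ over $(\x_i,z_i)_{i\le N}$, every $f\in\F$ satisfies
\begin{equation}\label{eq:main}
\E_{\x_{N+1}}\big[(\widehat y_{N+1}-f(\x_{N+1}))^2\big]
\lesssim\sqrt{\frac{\log N}{N}}\,\CF(\CF+\sigma)+\frac{\CF^2}{L}+\frac{\CF^2}{n}.
\end{equation}
\end{itemize}
\end{theorem}

\paragraph{Recovering the earlier theorem.}
Theorem~1 of \citet{li2025} is the following statement for $n\gtrsim\log|\mathcal N_\varepsilon|$, with $O(1)$ heads and failure probability $O(N^{-10})$.

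\begin{corollary}
Let $D=d+2n+7$ and $\varepsilon\lesssim\sqrt{(\log N)/N}+n/L$. With probability at least $1-N^{-10}$, the transformer of Theorem~\ref{thm:main} satisfies, for every $f\in\F$,
\[
\E_{\x_{N+1}}\big[(\widehat y_{N+1}-f(\x_{N+1}))^2\big]
\lesssim\Big(\sqrt{\frac{\log N}{N}}+\frac nL\Big)\CF(\CF+\sigma)+\frac{\CF^2\log|\mathcal N_\varepsilon|}{n}.
\]
\end{corollary}

\begin{proof}
The first two terms of \eqref{eq:main} are bounded by the first term here. If $|\mathcal N_\varepsilon|\ge2$, the last term here absorbs $\CF^2/n$. If $|\mathcal N_\varepsilon|=1$, one ball of radius $\varepsilon$ contains $\B$. Then $\varepsilon\ge1$, so the first term here is $\gtrsim\CF^2$.
\end{proof}

\paragraph{Parameter choices.}
Given enough examples, a risk of order $\varepsilon_{\mathsf{pred}}\le\CF^2$ is reached with both $D-d$ and $L$ of order $\CF^2/\varepsilon_{\mathsf{pred}}$. The earlier bound asks for an extra factor $\log|\mathcal N_\varepsilon|$ in $D-d$, and for depth of order $\CF^3(\CF+\sigma)\varepsilon_{\mathsf{pred}}^{-2}\log|\mathcal N_\varepsilon|$. The required number of examples is the same.

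\section{Analysis}

Put $s=\sqrt{(\log N)/N}$. If $\CF=0$, the transformer with zero weights is exact. Otherwise let
\[
\gamma=\frac2L+s\Big(1+\frac\sigma\CF\Big).
\]
We must bound the risk by a constant times $\CF^2(\gamma+1/n)$. If $\gamma>1$, zero weights again suffice, because $\|f\|_\infty\le\CF$. So assume $\gamma\le1$ and set $T=\lfloor1/\gamma\rfloor\ge1$. Then
\begin{equation}\label{eq:T}
\frac1T\le2\gamma,\qquad 2T\le L,\qquad s\le\frac1T,\qquad \sigma s\le\frac{\CF}{T}.
\end{equation}
The transformer will spend $T$ layers on features and $T$ layers on gradient descent. The four lemmas below are proved in Appendix~\ref{app}.

\paragraph{Step 1: choosing one set of features for the whole class.}

\begin{lemma}\label{lem:features}
There are unit vectors $\bm u_1,\dots,\bm u_n$ and $1$-Lipschitz functions $g_1,\dots,g_n:\R\to\R$ with $g_k(0)=0$ that have the following property. For every $f\in\F$ there are $a_1,\dots,a_n\in[-2\CF,2\CF]$ with
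\[
\sup_{\x\in\B}\Big|f(\x)-f(\bm0)-\frac1n\sum_{k=1}^na_kg_k(\bm u_k^\top\x)\Big|\le\frac{8\CF}{\sqrt n}.
\]
\end{lemma}

Let $\widetilde g_k$ be the piecewise linear interpolant of $g_k$ at the knots $t_l=-1+2(l-1)/T$, $1\le l\le T+1$. On $[-1,1]$ we have $|\widetilde g_k|\le1$, $|\widetilde g_k-g_k|\le1/T$, and
\begin{equation}\label{eq:relu}
\widetilde g_k(t)=g_k(-1)+\sum_{l=1}^Tc_{k,l}\,(t-t_l)_+ ,
\end{equation}
where $c_{k,1}$ is the first slope and the other $c_{k,l}$ are the changes of slope. Define vectors in $\R^{n+1}$ by
\[
\ph(\x)=\frac1{\sqrt2}\Big(1,\frac{\widetilde g_1(\bm u_1^\top\x)}{\sqrt n},\dots,\frac{\widetilde g_n(\bm u_n^\top\x)}{\sqrt n}\Big),
\qquad
\rh^\star=\sqrt2\Big(f(\bm0),\frac{a_1}{\sqrt n},\dots,\frac{a_n}{\sqrt n}\Big).
\]
The map $\ph$ does not depend on $f$, and for all $\x\in\B$,
\begin{equation}\label{eq:approx}
\|\ph(\x)\|\le1,\qquad\|\rh^\star\|^2\le10\CF^2,\qquad
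|f(\x)-\ph(\x)^\top\rh^\star|\le\delta:=\frac{8\CF}{\sqrt n}+\frac{2\CF}{T}.
\end{equation}

\paragraph{Step 2: learning the coefficients by early stopping.}
Write $\ph_i=\ph(\x_i)$, $\bm z=(z_1,\dots,z_N)$, and
\[
\bm\xi=\frac1N\sum_{i=1}^Nz_i\ph_i,\qquad
\widehat\Sig=\frac1N\sum_{i=1}^N\ph_i\ph_i^\top,\qquad
\Sig=\E\big[\ph_1\ph_1^\top\big].
\]
None of these involves $f$.

\begin{lemma}\label{lem:conc}
With probability at least $1-N^{-10}$,
\begin{equation}\label{eq:event}
\|\bm\xi\|\le7\sigma s,\qquad\|\bm z\|\le7N\sigma s,\qquad\|\widehat\Sig-\Sig\|\le14s .
\end{equation}
\end{lemma}

Now run gradient descent for least squares:
\begin{equation}\label{eq:gd}
\rh_0=\bm0,\qquad\rh_{t+1}=\rh_t+\frac1N\sum_{i=1}^N(y_i-\ph_i^\top\rh_t)\ph_i .
\end{equation}

\begin{lemma}\label{lem:gd}
On the event \eqref{eq:event}, every $f\in\F$ satisfies
\[
\E_{\x_{N+1}}\big[(\ph_{N+1}^\top\rh_T-f(\x_{N+1}))^2\big]\lesssim\delta^2+\CF^2/T .
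\]
\end{lemma}

\paragraph{Step 3: building the transformer.}
Let $\bm y=(y_1,\dots,y_N,0)$ be the row of labels.

\begin{lemma}\label{lem:tf}
For every $\eta>0$ there is a transformer with $L$ layers, two heads per layer and input dimension $D$ such that, for all inputs in $\B$ and all real labels,
\[
|\widehat y_{N+1}-\ph_{N+1}^\top\rh_T|\le\eta\|\bm y\|.
\]
\end{lemma}

\paragraph{Step 4: combining the estimates.}
Take $\eta=1/(8N\sqrt n)$. On the event \eqref{eq:event}, we have $\|\bm y\|\le\sqrt N\CF+7N\sigma s\le8N\CF$ by \eqref{eq:T}. The error in Lemma~\ref{lem:tf} is therefore at most $\CF/\sqrt n$, whatever the query. Lemma~\ref{lem:gd} and \eqref{eq:T} now give
\[
\E_{\x_{N+1}}\big[(\widehat y_{N+1}-f(\x_{N+1}))^2\big]
\lesssim\frac{\CF^2}n+\delta^2+\frac{\CF^2}T
\lesssim\CF^2\Big(\frac1n+\gamma\Big).
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
The examples of \citet{li2025} include affine functions, whose transforms are singular. The proof covers these too. First, $\mathrm d\bm\omega$ may be any fixed $\sigma$-finite measure. Second, \eqref{eq:fourier} may contain an extra term $\bm v_f^\top\x$, with $\sup_f\|\bm v_f\|$ added to $\CF$. In that case append $\x$ and $\bm v_f$ inside the parentheses defining $\ph$ and $\rh^\star$, and replace $\sqrt2$ by $\sqrt3$. The tokens already contain $\x$, so only constants change.
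\end{remark}

\begin{remark}
The coefficients in Lemma~\ref{lem:features} must not depend on $\x$. Reading them off a nearby pair $(\widehat f,\widehat\x)\in\mathcal N_\varepsilon$, as in \citet[Appendix~A.1]{li2025}, does not by itself ensure this, since $\widehat f$ may change with $\x$. Duality avoids the issue.
\end{remark}

\section{Discussion}

The common Fourier envelope places $\F$ close to a Euclidean ball in one feature space, and this is why a linear estimator suffices. A bound on each function's own Barron norm would not give such an envelope, and we make no claim in that setting. Like the theorem of \citet{li2025}, ours asserts that suitable weights exist. It does not bound their size or say whether training finds them.

\appendix
\section{Proofs of the lemmas}\label{app}

Below, $r_1,r_2,\dots$ are independent uniform signs, independent of everything else. We use three standard facts.

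\begin{itemize}
\item \emph{Duality} (\citealp[\S5.13]{luenberger1969}, with the Riesz representation theorem). Let $\mathcal M$ be the set of signed measures on $\B$ of total variation at most one, and write $\mu(h)=\int h\,\mathrm d\mu$. For $h\in C(\B)$ and a nonempty compact convex set $\mathcal Z\subset C(\B)$,
\[
\min_{h'\in\mathcal Z}\|h-h'\|_\infty=\sup_{\mu\in\mathcal M}\Big\{\mu(h)-\max_{h'\in\mathcal Z}\mu(h')\Big\}.
\]
\item \emph{Symmetrization.} For i.i.d.\ $X_i$ and a uniformly bounded countable class of measurable functions $h$,
\[
\E\sup_h\sum_i\big(\E h(X_i)-h(X_i)\big)\le2\,\E\sup_h\sum_ir_ih(X_i)
\]
\citep[Lemma~26.2]{shalev2014}. For bounded i.i.d.\ Euclidean vectors $X_i$ and nondecreasing convex $\Psi$, we have $\E\Psi\big(\frac12\|\sum_i(X_i-\E X_i)\|\big)\le\E\Psi\big(\|\sum_ir_iX_i\|\big)$ \citep[Lemma~2.3.1]{vaart1996}.
\item \emph{Contraction} \citep[Lemma~26.9]{shalev2014}. For a bounded set $A\subset\R^n$ and $1$-Lipschitz $h_k:\R\to\R$,
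\[
\E\sup_{\bm a\in A}\sum_kr_kh_k(a_k)\le\E\sup_{\bm a\in A}\sum_kr_ka_k .
\]
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:features}}

Let $\Gamma=\int\|\bm\omega\|F^{\mathsf{sup}}(\bm\omega)\,\mathrm d\bm\omega\le\CF$. If $\Gamma=0$, every $f$ is constant and $g_k=0$ works. Otherwise draw $\theta=(\bm\omega,b)$, where $\bm\omega$ has density $\|\bm\omega\|F^{\mathsf{sup}}(\bm\omega)/\Gamma$ and $b$ is independent and uniform on $\{0,\pi/2\}$. Put
\[
\bm u_\theta=\frac{\bm\omega}{\|\bm\omega\|},\qquad
g_\theta(t)=\frac{\cos(\|\bm\omega\|t+b)-\cos b}{\|\bm\omega\|},\qquad
\psi_\theta(\x)=g_\theta(\bm u_\theta^\top\x).
\]
Each $g_\theta$ is $1$-Lipschitz and vanishes at $0$, so $\|\psi_\theta\|_\infty\le1$. The real part of \eqref{eq:fourier} reads
\[
f(\x)-f(\bm0)=\E_\theta\big[a_f(\theta)\psi_\theta(\x)\big],\qquad
a_f(\theta)=\frac{2\Gamma\operatorname{Re}\big(e^{-\mathrm ib}F_f(\bm\omega)\big)}{F^{\mathsf{sup}}(\bm\omega)}\in[-2\CF,2\CF].
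\]

Draw independent copies $\theta_1,\dots,\theta_n$, and write $\bm u_k,g_k,\psi_k$ for the corresponding objects. Let $\mathcal Z=\{\frac1n\sum_ka_k\psi_k:|a_k|\le2\CF\}$. For $\mu\in\mathcal M$, the maximum of $\mu$ over $\mathcal Z$ is $\frac{2\CF}n\sum_k|\mu(\psi_k)|$. Fubini's theorem gives $\mu(f-f(\bm0))\le2\CF\E_\theta|\mu(\psi_\theta)|$. Hence, by duality,
\[
\min_{h\in\mathcal Z}\|f-f(\bm0)-h\|_\infty\le2\CF G,\qquad
G:=\sup_{\mu\in\mathcal M}\Big\{\E_\theta|\mu(\psi_\theta)|-\frac1n\sum_{k=1}^n|\mu(\psi_k)|\Big\}.
\]
The quantity $G$ does not depend on $f$, so it suffices to show $\E G\le4/\sqrt n$. The expression in braces is weak-$*$ continuous on the compact metrizable set $\mathcal M$, so the supremum may be taken over a countable subset. We have
\begin{align*}
n\,\E G
&\overset{\text{(a)}}\le2\,\E\sup_{\mu\in\mathcal M}\sum_kr_k|\mu(\psi_k)|
\overset{\text{(b)}}\le2\,\E\sup_{\mu\in\mathcal M}\sum_kr_k\mu(\psi_k)
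=2\,\E\Big\|\sum_kr_k\psi_k\Big\|_\infty\\
&\overset{\text{(c)}}\le4\,\E\sup_{\x\in\B}\sum_kr_kg_k(\bm u_k^\top\x)
\overset{\text{(d)}}\le4\,\E\sup_{\x\in\B}\sum_kr_k\bm u_k^\top\x
=4\,\E\Big\|\sum_kr_k\bm u_k\Big\|\le4\sqrt n .
\end{align*}
Here (a) is symmetrization, and (b) and (d) are contraction given the $\theta_k$. Step (c) uses the symmetry of the signs and the bound $\|h\|_\infty\le\sup h+\sup(-h)$, valid when $h(\bm0)=0$. Fix any realization with $G\le4/\sqrt n$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}

We use Gaussian linearization, as in \citet{hsu2012}. Let $\bm v_1,\dots,\bm v_N$ be fixed vectors of norm at most one. Let $\zeta_i$ be independent with $\E e^{t\zeta_i}\le e^{t^2/2}$ for all $t$, and let $\bm g$ be an independent standard Gaussian vector. Then
\[
\E\exp\frac{\|\sum_i\zeta_i\bm v_i\|^2}{4N}
=\E\exp\frac{\sum_i\zeta_i\langle\bm g,\bm v_i\rangle}{\sqrt{2N}}
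\le\E\exp\frac{\sum_i\langle\bm g,\bm v_i\rangle^2}{4N}
\le\frac1N\sum_i\E e^{\langle\bm g,\bm v_i\rangle^2/4}\le\sqrt2 .
\]
Apply this, given the inputs, with $(\zeta_i,\bm v_i)$ equal to $(z_i/\sigma,\ph_i)$, to $(z_i/\sigma,\bm e_i)$, and to $(r_i,\ph_i\ph_i^\top)$. Here $\bm e_i$ is a standard basis vector; if $\sigma=0$, the first two bounds in \eqref{eq:event} are trivial. With symmetrization in the third case, each of the variables
\[
S=N\|\bm\xi\|/\sigma,\qquad S=\|\bm z\|/\sigma,\qquad S=N\|\widehat\Sig-\Sig\|/2
\]
has $\E e^{S^2/(4N)}\le\sqrt2$. Markov's inequality gives $\mathbb P(S>7Ns)\le\sqrt2N^{-49/4}$. Finally, $3\sqrt2N^{-49/4}\le N^{-10}$ for $N\ge2$.\qed

\subsection{Proof of Lemma~\ref{lem:gd}}

Let $\ell(\rh)=\frac1N\sum_{i\le N}(y_i-\ph_i^\top\rh)^2$ and $\bm v_t=\rh_{t+1}-\rh_t$. For every $\bm q$,
\[
\ell(\rh_t+\bm q)=\ell(\rh_t)-2\bm v_t^\top\bm q+\bm q^\top\widehat\Sig\bm q,
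\qquad\text{and}\qquad \bm0\preceq\widehat\Sig\preceq\bm I .
\]
Taking $\bm q=\bm v_t$ and then $\bm q=\rh^\star-\rh_t$ gives
\begin{align*}
\ell(\rh_{t+1})\le\ell(\rh_t)-\|\bm v_t\|^2
&\le\ell(\rh^\star)+2\bm v_t^\top(\rh^\star-\rh_t)-\|\bm v_t\|^2\\
&=\ell(\rh^\star)+\|\rh_t-\rh^\star\|^2-\|\rh_{t+1}-\rh^\star\|^2 .
\end{align*}
In particular $\ell(\rh_t)$ is nonincreasing. Averaging over $0\le t<T$, with $\bm\Delta=\rh_T-\rh^\star$, yields
\begin{equation}\label{eq:basic}
\ell(\rh_T)+\|\bm\Delta\|^2/T\le\ell(\rh^\star)+\|\rh^\star\|^2/T .
\end{equation}

Let $\widehat R(\rh)=\frac1N\sum_{i\le N}(\ph_i^\top\rh-f(\x_i))^2$. Then $\ell(\rh)=\widehat R(\rh)-2\bm\xi^\top\rh$ up to an additive term free of $\rh$, and $\widehat R(\rh^\star)\le\delta^2$. By \eqref{eq:event} and \eqref{eq:T},
\[
2\bm\xi^\top\bm\Delta\le2T\|\bm\xi\|^2+\frac{\|\bm\Delta\|^2}{2T}\le\frac{98\CF^2}T+\frac{\|\bm\Delta\|^2}{2T}.
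\]
So \eqref{eq:basic} and \eqref{eq:approx} imply
\begin{equation}\label{eq:fit}
\widehat R(\rh_T)+\frac{\|\bm\Delta\|^2}{2T}\le\delta^2+\frac{108\CF^2}T .
\end{equation}

By \eqref{eq:approx}, the functions $\ph^\top\rh_T-f$ and $\ph^\top\bm\Delta$ differ by at most $\delta$ on $\B$. Also $\bm\Delta$ does not depend on $\x_{N+1}$, and $\|\widehat\Sig-\Sig\|\le14/T$. The risk in the lemma is therefore at most
\[
2\delta^2+2\bm\Delta^\top\Sig\bm\Delta
\le2\delta^2+2\bm\Delta^\top\widehat\Sig\bm\Delta+\frac{28\|\bm\Delta\|^2}T
\le6\delta^2+4\widehat R(\rh_T)+\frac{28\|\bm\Delta\|^2}T .
\]
Now apply \eqref{eq:fit}.\qed

\subsection{Proof of Lemma~\ref{lem:tf}}

Each token has at least $n+1$ coordinates that start at zero. Use $n$ of them for features and coordinate $D$ for a running prediction $\widehat y_j$. An attention map with $\bm V_m=\bm0$, or a feed-forward map with $\bm U=\bm0$, is the identity. Every map not specified below is set to the identity. Recall that $2T\le L$.

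\paragraph{Layers $1,\dots,T$: features.}
The feed-forward map of layer $l$ uses the $n+1$ hidden units $(\bm u_k^\top\x_j-t_l)_+$, $k\le n$, and $(1)_+$. It adds $c_{k,l}(\bm u_k^\top\x_j-t_l)_+$ to feature coordinate $k$, and also adds $g_k(-1)$ when $l=1$. By \eqref{eq:relu}, that coordinate ends up equal to $\widetilde g_k(\bm u_k^\top\x_j)$. From then on, $\ph_j$ is a fixed linear function of $\bm h_j$.

\paragraph{Layers $T+1,\dots,2T$: gradient descent.}
For $\tau>0$, each of these layers uses the same two heads:
\begin{gather*}
\bm Q_1\bm h_i=\big(\ph_i/\tau,\,-\tau(1-w_i),\,\bm0\big),\qquad
\bm Q_2\bm h_i=\big(\bm0,\,-\tau(1-w_i),\,\bm0\big),\\
\bm K_1\bm h_j=\bm K_2\bm h_j=(\ph_j,\,1,\,\bm0),\qquad
\bm V_1\bm h_i=-\bm V_2\bm h_i=4\tau(y_i-\widehat y_i)\,\bm e_D .
\end{gather*}
These maps are linear because each token contains the constant $1$. The layer changes only the predictions:
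\begin{equation}\label{eq:update}
\widehat y_j\leftarrow\widehat y_j+\frac1N\sum_{i=1}^{N+1}(y_i-\widehat y_i)A^\tau_{ij},
\end{equation}
where
\[
A^\tau_{ij}=4\tau\Big[\sa\big(\ph_i^\top\ph_j/\tau-\tau(1-w_i)\big)-\sa\big(-\tau(1-w_i)\big)\Big].
\]
By the mean value theorem, $A^\tau_{ij}=4\sa'(\beta_{ij})\,\ph_i^\top\ph_j$ for some $\beta_{ij}$ within $1/\tau$ of $-\tau(1-w_i)$. The continuous function $4\sa'$ takes values in $(0,1]$, equals $1$ at $0$, and tends to $0$ at $-\infty$. Hence $|A^\tau_{ij}|\le1$ and, uniformly over the inputs,
\[
A^\tau_{ij}\to A^\infty_{ij}:=w_i\,\ph_i^\top\ph_j\qquad\text{as }\tau\to\infty .
\]
With $\bm A^\infty$ in place of $\bm A^\tau$, the update \eqref{eq:update} is the inner product of \eqref{eq:gd} with $\ph_j$. After $T$ steps it gives exactly $\widehat y_j=\ph_j^\top\rh_T$.

For any matrix $\bm A$, the update multiplies the row $\bm y-\widehat{\bm y}$ on the right by $\bm I-\bm A/N$. After $T$ steps,
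\[
\widehat{\bm y}=\bm y\,P(\bm A),\qquad P(\bm A)=\bm I-(\bm I-\bm A/N)^T .
\]
The polynomial $P$ is uniformly continuous on the compact set of $(N+1)\times(N+1)$ matrices with entries in $[-1,1]$. So some $\tau$, depending only on $(N,T,\eta)$, gives $\|P(\bm A^\tau)-P(\bm A^\infty)\|\le\eta$ for all inputs. Comparing the last entries of $\bm yP(\bm A^\tau)$ and $\bm yP(\bm A^\infty)$ proves the lemma.\qed

\end{document}
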